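# The Maximum-Likelihood Threshold of High-Rate Product Codes and of FFAST Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how many random errors a product code can correct under optimal decoding, when its components correct a fixed number $t\ge2$ of errors and their length grows. For binary BCH components in any fixed dimension $d\ge2$, and for full-length Reed–Solomon components in dimension two, the block error probability has a sharp threshold. It equals the $t$-orientability threshold of a random $d$-uniform hypergraph. No random interleaver is used. As $t$ grows, this threshold approaches the Shannon limit and exceeds the iterative threshold by a factor tending to $d$. The same threshold governs erasures for arbitrary MDS components over any field. Consequently, the noiseless samples of the three-stage FFAST algorithm determine a spectrum with random support and generic values at about $1.012$ samples per non-zero coefficient, where peeling needs $2.444$. For unknown error locations the results are information-theoretic, and no efficient decoder is claimed.**

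## I. Introduction

Let $\mathcal C$ be a $d$-dimensional product code [3] whose components have length $P$ and correct $t$ errors. Suppose that the channel places an average of $M$ errors on each component. Janakiraman, Emmadi, Narayanan and Ramchandran [1] showed that the FFAST sparse Fourier transform [2] is an iterative decoder for such a code. Extending the analysis of Justesen and Høholdt [4] (see also [5]), they obtained the threshold

$$c_{d,t}=\min_{m>0}\frac{m}{\pi_t(m)^{d-1}},\qquad \pi_j(m)=\Pr(\mathrm{Poisson}(m)\ge j),$$

for iterative decoding without miscorrections. For large $t$ this is about $t$, while the Shannon limit for BCH components is $M=dt$. This leaves open whether the loss is due to the code or to the decoder. For FFAST, the question is whether the samples or the peeling procedure limit the recoverable sparsity.

Maximum-likelihood (ML) decoding is usually analyzed through the weight enumerator. For product codes this is known in general only at low weights [6], and estimates at larger weights average over random interleavers [7]. Spatial coupling raises the iterative threshold towards the Shannon limit [8], but it changes the code.

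More is known about erasures. Pfister, Sprumont and Zémor [9] show that tensor products of capacity-achieving codes achieve erasure capacity if the component error probabilities decay fast enough. This does not give the threshold for fixed $t$, where a constant fraction of the components are individually undecodable. For generic components, erasure correction is a rigidity problem [10]. Orientability governs the generic rigidity of random graphs in the plane [11]. The analogue in all dimensions was conjectured in [12], and we understand that Peled has since announced a proof. Orientability also governs random XORSAT [13]. These results concern linear problems with generic coefficients or a random structure.

In this paper, we show that the ML threshold of BCH product codes, and of two-dimensional full-length Reed–Solomon product codes, is the orientability threshold $c^*_{d,t}$ defined in (1), for every fixed $t\ge2$ (Theorem 8). In the binary case, decoding below the threshold uses only the minimum distance of the components. If a vanishing fraction of the errors may remain, the binary result also covers $t=1$ with $d\ge3$, and regular relatives of product codes such as half-product codes. We then prove the erasure counterpart for all MDS components (Theorem 10). It gives the exact limit of FFAST sampling for random supports and generic values (Corollary 11).

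The main tool is an entropy inequality. If many error patterns share a syndrome, different patterns can be used to show that different parts of the syndrome are nearly uniform. The syndrome then has so much entropy that the errors must contain a dense subgraph. Revealing part of the unknown and comparing posterior copies is familiar from pinning arguments [14], although we choose the revealed part by optimization. Our use of closures for erasures is in the spirit of [12].

## II. System Model

A *product-like code* has a set $\Omega$ of positions and a set $V$ of $n$ components. Each component is a set of $(1+o(1))\Delta$ positions and carries its own linear code. Each position lies in exactly $d$ components, and two components share $o(\Delta)$ positions. A codeword is a word whose restriction to every component belongs to that component's code.

In a *product code*, $\Omega$ is a $d$-dimensional array with sides $(1+o(1))P$, the components are its axis-parallel lines, and $\Delta=P$.

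We fix $d\ge2$, $t\ge1$ with $(d,t)\ne(2,1)$, and $M>0$, and we let $\Delta\to\infty$. The channel hits each position independently with probability $M/\Delta$. We consider three settings.

- **(B) Binary errors.** The component codes are binary, with distance at least $2t+1$ and $(t+o(1))\log_2\Delta$ check bits. Two components share at most one position. Primitive BCH codes and their extensions qualify.
- **(R) Reed–Solomon errors.** The code is a product code with $d=2$. Its components are MDS with $2t$ check symbols over $\mathbb F_q$, where $q=P^{1+o(1)}$. Error values are independent and uniform on $\mathbb F_q\setminus\{0\}$.
- **(E) Erasures.** The components are MDS with $t$ check symbols over any field, and the hit positions are erased.

We write $X$ for the error word or erasure pattern. In set operations a word stands for its support. In (B) and (R), $S_v$ denotes the syndrome of $X$ on component $v$, and $S=(S_v)_{v\in V}$. For a uniformly chosen codeword, decoding is equivalent to estimating $X$ from $S$.

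The FFAST front end fits this model as follows [1]. Let $N=P_1\cdots P_d$, with pairwise coprime $P_i=(1+o(1))P$, and let $\hat x$ be a spectrum of length $N$. A stage with modulus $m$ reads the signal at times $jN/m$ and $jN/m+1$, for $0\le j<m$. These samples are equivalent to the sums

$$\sum_{f\equiv l\ (\mathrm{mod}\ m)}\hat x[f],\qquad \sum_{f\equiv l\ (\mathrm{mod}\ m)}\hat x[f]e^{2\pi i f/N},\qquad 0\le l<m.$$

Each residue class is thus an MDS component over $\mathbb C$ with two checks. By the Chinese remainder theorem, the moduli $N/P_i$ give the lines of a $d$-dimensional array, and the moduli $P_i$ give its hyperplanes. Both designs use $(2+o(1))n$ samples.

Logarithms are natural unless marked, and "w.h.p." means with probability $1-o(1)$.

## III. Error Patterns and Orientable Hypergraphs

### A. The threshold

We view $X$ as a hypergraph on $V$, in which each hit position joins its $d$ components. For $W\subseteq V$, let $X[W]$ be the set of positions of $X$ whose components all lie in $W$.

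*Definition 1 (Excess):* For $R\subseteq V$ and $\tau>0$, put

$$\Phi_\tau(X;R)=\max_{W\supseteq R}\big(|X[W]|-\tau|W\setminus R|\big),\qquad \Phi_\tau(X)=\Phi_\tau(X;\emptyset).$$

By Hall's theorem, $\Phi_t(X)=0$ exactly when each position of $X$ can be assigned to one of its components so that no component receives more than $t$. Such an $X$ is called *$t$-orientable*.

*Definition 2:* Let $\xi>0$ be the unique solution of $\xi\pi_t(\xi)=dt\,\pi_{t+1}(\xi)$, and put

$$c^*_{d,t}=\xi/\pi_t(\xi)^{d-1}.\tag{1}$$

We use two published results.

1. The binomial random $d$-uniform hypergraph with $n$ vertices and mean degree $M$ is w.h.p. $t$-orientable if $M<c^*_{d,t}$. If $M>c^*_{d,t}$, its $(t+1)$-core w.h.p. has linear size and an edge-to-vertex ratio exceeding $t$ by a constant [15], [16], [17].
2. Along a locally weakly convergent sequence of graphs, the matching number divided by the number of vertices converges. The limit depends only on the local limit [18].

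*Lemma 3:* If $M<c^*_{d,t}$, there is $\delta>0$ such that $\mathbb E\Phi_{t-\delta}(X)=o(n)$. If $M>c^*_{d,t}$, then $\mathbb E\Phi_t(X)=\Omega(n)$. For fixed $\epsilon>0$, the probability that $\Phi_t(X)$ differs from its mean by more than $\epsilon n$ is $e^{-\Omega(n)}$.

*Proof:* Explore $X$ from a component to a bounded depth. A newly found position contains a second previously seen component with probability $o(1)$. Hence $X$ has the same local limit as the binomial hypergraph, namely the Poisson hypertree.

For $\tau=a/b$, take the incidence graph of $X$ and replace each position by $b$ copies and each component by $a$ copies. By the deficiency form of Hall's theorem, its matching number is $b(|X|-\Phi_\tau(X))$. Apply result 2 to disjoint unions of many independent samples. It follows that $\mathbb E\Phi_\tau/n$ has the same limit in both models, so we may prove the first two claims in the binomial model. There the second claim follows from result 1.

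For the first claim, take $M<M'<c^*_{d,t}$. Since $t-1/4>1/(d-1)$, the usual first-moment bound gives $\eta>0$ such that w.h.p. every $W$ with $|W|\le\eta n$ spans at most $(t-1/4)|W|$ edges. Suppose that a larger $W$ spans more than $(t-\delta)|W|$ edges. Raising $M$ to $M'$ w.h.p. adds at least $(M'-M)\eta^dn/(2d)$ edges inside $W$. For small rational $\delta$, this contradicts orientability at $M'$. Thus $\Phi_{t-\delta}=0$ w.h.p.

Finally, changing one position changes $\Phi_t$ by at most one, and the variances of the hit indicators sum to $O(n)$. The Bernstein form of the bounded-differences inequality gives the last claim. ■

### B. Small stopping sets

*Definition 4:* A *$k$-stopping set* is a non-empty set of positions that meets every component in either zero or at least $k$ positions.

*Lemma 5:* For a product code, there are $\eta_0>0$ and a family of *typical* patterns, containing $X$ w.h.p., with the following properties.

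(a) Every 5-stopping set contained in the union of two typical patterns has at least $\eta_0n$ positions.

(b) Every 3-stopping set with at most one position outside a typical pattern has at least $\eta_0n$ positions.

Part (b) also holds for the hyperplane design.

*Proof:* A *plane* is a section of the array obtained by fixing $d-2$ coordinates. Its *neighbours* are the parallel planes that differ from it in at most one fixed coordinate. Call a plane *exceptional* for $X$ if one of the following holds.

1. For some $u\le\eta P$, a set of $u$ of its lines has at least $\max(5u/4,u+2)$ positions of $X$ at its crossings.
2. Some $\eta'P$ of its lines together contain at least $\eta P$ positions of $X$.

For small $\eta$ and a constant $C$, the first event has probability at most $\sum_{u\le\eta P} C^u(u/P)^{\max(u/4,2)}=O(P^{-2})$. For small $\eta'$, the second is exponentially unlikely.

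Call $X$ typical if every plane has at most $d-2$ exceptional neighbours. There are $O(P^{d-2})$ planes, each with $O(P)$ pairwise disjoint neighbours. So $X$ is atypical with probability $O(P^{d-2}P^{-(d-1)})=o(1)$.

Let $Y$ be a set as in (a) or (b). Call a plane *good* if it meets $Y$ and is not exceptional for the patterns concerned. Suppose that $Y$ meets $u$ lines of a good plane. In (a), $u\ge10$ and one of the two patterns contains at least $5u/4$ positions of this section of $Y$. In (b), $u\ge6$ and the pattern contains at least $3u/2-1$ of them. Both counts are at least $\max(5u/4,u+2)$, so $u>\eta P$. Since condition 2 fails, each free coordinate takes more than $\eta'P$ values on the section.

Take a point of $Y$ and the plane through it with free coordinates $1,2$. In (a), at least $1+4(d-2)$ of its neighbours meet $Y$, and at most $2(d-2)$ are exceptional. In (b) these numbers are $1+2(d-2)$ and $d-2$. So a good plane with free coordinates $1,2$ exists.

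From a good plane with free coordinates $i,i+1$, fix coordinate $i$ at any value taken by the section, and free coordinate $i+2$. The resulting planes meet $Y$ and are neighbours of one another, so at least $\eta'P/2$ of them are good. Repeating this for $i=1,\dots,d-2$ gives $|Y|\ge(\eta'P/2)^{d-1}=\Omega(n)$.

In the hyperplane design with $d\ge3$, each coordinate takes at most $k/3$ values on a 3-stopping set of size $k$. Choose these values first and then the positions. The expected number of such sets with at most one position outside $X$ is at most

$$O(P^{d-1})\big[C(k/P)^{2d/3-1}\big]^k.$$

For small $\eta_0$, the sum over $3\le k\le\eta_0n$ is $o(1)$. ■

## IV. Entropy and Thresholds for Errors

Put $\lambda=\log\Delta$ and $w=\log(\Delta(q-1))$, with $q=2$ in setting (B). In both (B) and (R), a component syndrome takes at most $e^{(t+o(1))w}$ values.

A random subset $Y$ of a set with at most $m\Theta$ elements satisfies

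$$H(Y)\le \mathbb E|Y|\log\frac{em\Theta}{\mathbb E|Y|}\le\mathbb E|Y|\log\Theta+m.\tag{2}$$

Since $|\Omega|\le n\Delta$, every random word $Y$ satisfies the first bound below. The second follows from the law of the channel error $X$.

$$H(Y)\le w\,\mathbb E|Y|+n,\qquad H(X)\ge w\,\mathbb E|X|-O(n).\tag{3}$$

Terms of order $n$ are negligible compared with $nw$. In particular, we may condition on any set of components, however it was chosen.

### A. The entropy inequality

*Lemma 6:* In setting (B) or (R), let $R\subseteq V$ be a random set with an arbitrary joint distribution with $X$. Let $D=(R,(S_v)_{v\notin R})$. Then, uniformly over the joint distribution,

$$H(X\mid D)\le w\,\mathbb E\Phi_t(X;R)+o(nw).$$

*Proof in setting (B):* Here $w=\lambda$. Fix $\eta\in(0,1)$. Constants in $O(n)$ may depend on $\eta$.

*Step 1: revealing the predictable errors.* Among all conditional laws of a subset $Z\subseteq X$ given $(X,R)$, choose one that maximizes

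$$H(X\mid D,Z)-\eta\lambda\,\mathbb E|Y|,\qquad Y=X\setminus Z.\tag{4}$$

The maximum exists by compactness. Comparison with $Z=\emptyset$ gives

$$H(X\mid D)\le H(X\mid D,Z)+\eta\lambda\,\mathbb E|X|.\tag{5}$$

Let $k_v=|Y\cap v|$ and $G=(D,Z,(k_v)_{v\in V})$. Each $k_v$ has bounded mean, so their joint entropy is $O(n)$.

Call a position $e$ *heavy* if $\Pr(e\in Y\mid G)\ge\Delta^{-\eta/2}$. Since $G$ determines $|Y|$, there are at most $|Y|\Delta^{\eta/2}$ heavy positions. Let $Y_h$ be the heavy part of $Y$. By (2),

$$H(Y_h\mid G)\le\tfrac12\eta\lambda\,\mathbb E|Y_h|+O(n).$$

Moving $Y_h$ into $Z$ therefore lowers the entropy in (4) by at most $\frac12\eta\lambda\mathbb E|Y_h|+O(n)$. It lowers the penalty by $\eta\lambda\mathbb E|Y_h|$. Maximality forces $\mathbb E|Y_h|=o(n)$.

Fix $L\ge2$ such that $(1-\eta^{t(d-1)})^L\le\eta$. Let $Y^1=Y,Y^2,\dots,Y^L$ be conditionally independent copies of $Y$ given $G$. For $a\ne b$,

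$$\mathbb E|Y^a\cap Y^b|\le\mathbb E|Y_h|+\Delta^{-\eta/2}\mathbb E|X|=o(n).\tag{6}$$

Each $X^a=Z\cup Y^a$ has the law of $X$, and has syndrome $S_v$ at every $v\notin R$.

*Step 2: choosing a copy for each component.* Let $U=\{v\notin R:k_v>0\}$. By (6), apart from $o(n)$ components in expectation, the sets $Y^a\cap v$ are pairwise disjoint. For such a $v\in U$, the union of two of these sets is a non-zero component codeword of weight $2k_v$. Hence $k_v>t$.

Independently of everything else, put each component into a set $Q$ with probability $\eta$. A position is *private* to a component $v\notin Q$ if it lies in $v$ and all its other components lie in $Q$.

Select $t$ positions from each $Y^a\cap v$. The other components of these $tL$ positions are all distinct, because two components share at most one position. So with probability at least $1-2\eta$, we have $v\notin Q$ and some copy has $t$ positions private to $v$.

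Let $U_a$ consist of those $v\in U\setminus Q$ for which $a$ is the first copy with $t$ private positions. Put $U'=\bigcup_aU_a$. Then

$$\mathbb E|U\setminus U'|\le2\eta n+o(n).\tag{7}$$

The variable $J=(Q,U_1,\dots,U_L,(k_v)_v)$ has entropy $O(n)$.

*Step 3: the entropy of the syndromes.* Let $A_a\subseteq Y^a$ contain $t$ private positions for each $v\in U_a$, chosen by a fixed rule. Consider the data

$$T_a=(Z,\ Y^a\setminus A_a,\ J).$$

The set $A_a$ meets no component of $U_b$ for $b\ne a$. So $T_a$ determines the syndromes $S_{U_b}$ on those components. Given $T_a$, the syndromes $S_{U_a}$ determine $A_a$, since each component of $U_a$ has exactly $t$ missing errors. Using (3), we obtain

$$\begin{aligned}
H(S_{U_a}\mid S_{U_1},\dots,S_{U_{a-1}},Z,J)&\ge H(A_a\mid T_a)\\
&\ge H(X^a)-H(Z)-H(Y^a\setminus A_a)-H(J)\\
&\ge t\lambda\,\mathbb E|U_a|-O(n).
\end{aligned}$$

Summing over $a$ gives $H(S_{U'}\mid Z,J)\ge t\lambda\mathbb E|U'|-O(n)$.

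*Step 4: conclusion.* The variable $S_{U'}$ is a function of $(D,J)$, and also a function of $(X,J)$. Therefore

$$\begin{aligned}
H(X\mid D,Z)&\le H(X\mid S_{U'},Z,J)+H(J)\\
&=H(X\mid Z,J)-H(S_{U'}\mid Z,J)+H(J)\\
&\le\lambda\,\mathbb E\big(|Y|-t|U'|\big)+O(n).
\end{aligned}\tag{8}$$

Since $Y\subseteq X[U\cup R]$, we have $|Y|-t|U|\le\Phi_t(X;R)$. Combining (5), (7) and (8) gives

$$H(X\mid D)\le\lambda\,\mathbb E\Phi_t(X;R)+(M+2t)\eta n\lambda+o(n\lambda).$$

As $\eta$ was arbitrary, the claim follows. ■

With Reed–Solomon components, an error can have a predictable position and an unpredictable value. This requires a third class of errors.

*Proof in setting (R):* Now $w=(2+o(1))\lambda$. Split the errors into a revealed word $Z$, a set $F$ of revealed positions with hidden values, and a hidden word $Y$. Choose the split to maximize

$$H(X\mid D,Z,F)-\eta\lambda\,\mathbb E(|F|+2|Y|).$$

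Include $F$ in $G$, and take $L$ conditionally independent copies of $X$.

Moving the heavy positions of $Y$ to $F$ proves (6) as before. Next consider moving to $Z$ every position of $F$ whose value has conditional probability at least $\Delta^{-\eta/2}$. Naming these positions costs $O(n)$ entropy, and each value costs at most $\eta\lambda/2$. Maximality shows that there are $o(n)$ of them in expectation. Hence two copies agree on only $o(n)$ positions of $F$ in expectation.

Let $U$ be the set of components outside $R$ that meet $F\cup Y$, and put $t_v=\min(k_v,t)$. On all but $o(n)$ components of $U$ in expectation, two copies differ by a non-zero codeword. There $2k_v+|F\cap v|>2t$, and so

$$|F\cap v|\ge2(t-t_v).\tag{9}$$

Define $U_a$ as in Step 2, requiring (9) and $t_v$ private positions. Then (7) still holds. In Step 3, condition on $F$ as well. Apply the chain rule first to the rows in $U_1,\dots,U_L$, and then to the columns.

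For each row $v\in U_a$, withhold $t_v$ private errors of copy $a$, and its values at the first $2(t-t_v)$ positions of $F\cap v$. These data affect no other row. The row syndrome determines them by errors-and-erasures decoding. Each withheld position or value removes $(1+o(1))\lambda$ from the upper bound on $H(T_a)$. So each row contributes $(2t+o(1))\lambda$ to the entropy of the syndromes.

For each column $v\in U_a$, withhold only its $t_v$ private errors. They affect no other component of $U'$, and they contribute $(2t_v+o(1))\lambda$. By (9), the sum of $2(t-t_v)$ over these columns is at most $|F|$. Thus

$$H(S_{U'}\mid Z,F,J)\ge\lambda\,\mathbb E(2t|U'|-|F|)-o(n\lambda).$$

On the other hand, $H(X\mid Z,F)\le\lambda\mathbb E(2|Y|+|F|)+o(n\lambda)$. Subtracting as in (8),

$$H(X\mid D,Z,F)\le w\,\mathbb E(|Y|+|F|-t|U'|)+o(nw).$$

Since $F\cup Y\subseteq X[U\cup R]$, the proof ends as before. ■

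### B. From entropy to decoding

Below the threshold, Lemma 6 gives $H(X\mid S)=o(nw)$. This alone allows several distant explanations of the syndrome. We exclude them by letting $R$ depend on two explanations.

*Lemma 7:* In setting (B) or (R), let $M<c^*_{d,t}$. Let $X'$ be a conditionally independent copy of $X$ given $S$. Then the codeword $X-X'$ has expected weight $o(n)$.

*Proof:* Take $\delta$ from Lemma 3, an even integer $\ell\ge2dt/\delta$, and a large constant $B$. Distances between components are measured in the hypergraph $X'$. Call a component *clean* if its ball of radius $\ell$

- induces a hypertree in $X'$,
- has at most $B$ components, and
- contains no component with more than $B$ errors of $X$.

Both $X$ and $X'$ have the channel law, so degrees and ball sizes have bounded second moments. By Markov's inequality and Cauchy–Schwarz, the expected fraction of unclean components is $O(B^{-1/2})+o(1)$. By Cauchy–Schwarz again, the expected number of errors of $X$ that lie in an unclean component is $O(B^{-1/4})n+o(n)$.

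Consider the positions of $X\setminus X'$ whose components are all clean. Greedily choose a subset $A$ of them so that components of different chosen positions are at distance greater than $\ell$. Each choice removes at most $dB^2$ candidates. Let $R$ be the set of components of the positions in $A$. We claim that

$$\Phi_t(X';R)\le\Phi_{t-\delta}(X').\tag{10}$$

Take $W\supseteq R$, and split it into the connected pieces of $X'[W]$.

A piece with at most $\ell$ components that meets $R$ is a hypertree, and it meets the components of only one position of $A$. If it has $b$ components outside $R$, it has at most $1+\lfloor b/(d-1)\rfloor$ edges. For $b\ge1$ this is at most $tb$. For $b=0$, the only possible edge is the chosen position itself, which is not in $X'$. These pieces therefore contribute no positive excess.

Now take a piece with more than $\ell$ components. For every position of $A$ whose components it meets, select one such component. The balls of radius $\ell/2$ around the selected components, taken inside the piece, are disjoint and have at least $\ell/2$ components each. So at most a fraction $2d/\ell$ of the piece lies in $R$.

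Let $W_1$ be the union of these large pieces and of the pieces that miss $R$. Then

$$|X'[W_1]|-t|W_1\setminus R|\le|X'[W_1]|-(t-\delta)|W_1|,$$

which proves (10).

Let $D=(R,(S_v)_{v\notin R})$. Lemma 6 applied to $X'$, together with (10) and Lemma 3, gives $H(X'\mid D)=o(nw)$. Since $X'$ determines $S$,

$$H(X\mid D)\le H(X'\mid D)+H(X\mid S)=o(nw).$$

However, $D$ is determined by $R$ and the word $X$ with its errors in $A$ deleted. By (3),

$$H(X\mid D)\ge H(X)-H(D)\ge w\,\mathbb E|A|-O(n).$$

Hence $\mathbb E|A|=o(n)$. Since $B$ was arbitrary, $\mathbb E|X\setminus X'|=o(n)$. The same holds for $X'\setminus X$ by symmetry. This settles (B).

In (R), let $W$ be the set of lines that meet $X-X'$. Then

$$(t+\tfrac12)|W|\le|X-X'|\le t|W|+\Phi_t(X)+|X'\setminus X|.$$

So $\mathbb E|W|=o(n)$, and the claim follows. ■

*Theorem 8:* Consider setting (B) or (R).

1. If $M<c^*_{d,t}$, symbol-wise MAP decoding leaves $o(n)$ errors in expectation. For a product code with $t\ge2$, ML decoding recovers the entire codeword w.h.p.
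2. If $M>c^*_{d,t}$, every decoder leaves $\Omega(n)$ errors in expectation, and its block error probability tends to one.
3. For every fixed $M$, we have $H(X\mid S)=w\,\mathbb E\Phi_t(X)+o(nw)$.

*Proof:* Consider the decoder that outputs a posterior sample $X'$. By Lemma 7, it leaves $o(n)$ errors in expectation. For a product code with $t\ge2$, a non-zero difference $X-X'$ is a 5-stopping set inside $X\cup X'$. Both patterns are typical w.h.p., so Lemma 5(a) and Markov's inequality give $X'=X$ w.h.p. The MAP and ML decoders do at least as well under their respective criteria. This proves part 1.

Let $W$ attain $\Phi_t(X)$. The syndrome is determined by $W$, the errors outside $X[W]$, and $S_W$. By (3),

$$H(S)\le w\,\mathbb E\big(|X|-|X[W]|+t|W|\big)+o(nw).$$

Together with Lemma 6, this proves part 3. Any estimate $\tilde X$ satisfies $H(X\mid S)\le H(X-\tilde X)\le w\mathbb E|X-\tilde X|+n$. With Lemma 3, this gives the first claim of part 2.

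For the second claim, Lemma 3 gives $\beta>0$ such that $\Phi_t(X)\ge\beta n$ w.h.p. Fix $W$, the errors outside $X[W]$, and $S_W$. A deterministic decoder is correct on at most one word with these data. If that word has excess at least $\beta n$ on $W$, its part inside $W$ has probability at most $(Me^{-w})^{t|W|+\beta n}$. Summing over the data bounds the probability of success by

$$o(1)+2^n\max_{k\le n}e^{(t+o(1))wk}(Me^{-w})^{tk+\beta n}=o(1).$$

Averaging gives the same bound for randomized decoders. ■

In setting (B), the proof of part 1 did not use the bound on the number of check bits.

## V. Erasures and Sparse Spectra

### A. Erasures

Stack the component parity-check matrices, so that each position has a column. For a set $Y$ of positions, let $\mathrm{cl}(Y)$ be the set of positions whose columns lie in the span of the columns of $Y$. Let $\nu(Y)=|Y|-\mathrm{rank}(Y)$ be the dimension of the space of codewords supported in $Y$. A *circuit* is a minimal dependent set.

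*Lemma 9:* In setting (E), for every $\epsilon>0$ and all large $\Delta$, with probability at least $1-e^{-n}$,

$$\Phi_t(X)\le\nu(X)\le\Phi_t(X)+\epsilon n.$$

*Proof:* Words supported in $X[W]$ are subject to at most $t|W|$ checks. This gives the lower bound.

Fix $\eta>0$, and then a small $\theta>0$. Call a component *thin* for a set $I$ if it contains fewer than $\theta\Delta$ positions of $\mathrm{cl}(I)$. Let $T(I)$ be the set of positions of $\mathrm{cl}(I)$ that lie in thin components, so that $|T(I)|\le\theta\Delta n$. The probability that some $I\subseteq X$ has $|(X\setminus I)\cap T(I)|\ge\eta^2n$ is at most

$$\sum_{I\subseteq\Omega}(M/\Delta)^{|I|}\,(e\theta M/\eta^2)^{\eta^2n}\le e^{Mn}(e\theta M/\eta^2)^{\eta^2n}\le e^{-n}.$$

Assume that there is no such $I$.

Choose $W$ to maximize $\nu(X[W])-\eta|W|$. Let $W_0\subseteq W$ consist of the components that are thin for $X[W]$. Extend a basis of $X[W\setminus W_0]$ to a basis $I$ of $X[W]$. The difference $\nu(X[W])-\nu(X[W\setminus W_0])$ counts the positions of $X[W]\setminus I$ that lie in a component of $W_0$. It is therefore less than $\eta^2n$. By maximality it is at least $\eta|W_0|$. Hence $|W_0|<\eta n$.

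Each $v\in W\setminus W_0$ contains at least $\theta\Delta$ positions of $\mathrm{cl}(X[W])$. Components share $o(\Delta)$ positions, so a number of these positions tending to infinity have pairwise disjoint sets of other components. Choose $Q$ as in Lemma 6. With probability $1-\eta-o(1)$, the component $v$ lies outside $Q$ and has $t$ private positions in $\mathrm{cl}(X[W])$.

On the checks outside $Q$, the columns of these private positions form a block-diagonal matrix. Its blocks are invertible by the MDS property. Consequently

$$\mathrm{rank}(X[W])\ge t\big(|W|-2\eta n-o(n)\big).$$

Thus $\nu(X)\le\nu(X[W])+\eta n\le\Phi_t(X)+(2t+1)\eta n+o(n)$. ■

*Theorem 10:* In setting (E), if $M<c^*_{d,t}$, the expected number of undetermined erasures is $o(n)$. For a product code with $t\ge2$, all erasures are then recovered w.h.p. If $M>c^*_{d,t}$, w.h.p. $\Omega(n)$ erasures are undetermined.

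*Proof:* The last claim follows from $\nu(X)\ge\Phi_t(X)$ and Lemma 3.

For the others, take $M<M'<c^*_{d,t}$, and let $X^+$ be a pattern with parameter $M'$. Lemmas 3 and 9 give $\mathbb E\nu(X^+)=o(n)$. The derivative of $\mathbb E\nu(X)$ with respect to the erasure probability is

$$\sum_{e\in\Omega}\Pr\big(e\in\mathrm{cl}(X\setminus\{e\})\big),$$

which is non-decreasing in that probability. The expected number of undetermined erasures is $M/\Delta$ times this sum. It is therefore at most $M\,\mathbb E\nu(X^+)/(M'-M)=o(n)$.

For any fixed $\epsilon>0$, we have $\nu(X^+)\le\epsilon n$ and $|X^+|\le M'n$, except with probability $e^{-\Omega(n)}$. In a space of dimension $k$, a word of minimal support is determined up to a scalar by $k-1$ of its zeros. So $X^+$ then contains at most $(eM'/\epsilon)^{\epsilon n}$ circuits.

Obtain $X$ by keeping each position of $X^+$ with probability $M/M'$. A circuit of size at least $\eta_0n$ survives with probability at most $(M/M')^{\eta_0n}$. Taking $\epsilon$ small gives

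$$\Pr(X\text{ contains a circuit of size at least }\eta_0n)=e^{-\Omega(n)}.\tag{11}$$

For $t\ge2$ every circuit is a 3-stopping set, so Lemma 5(b) excludes the smaller circuits. ■

### B. The limit of FFAST sampling

*Corollary 11:* Consider either FFAST design of Section II, with $d\ge2$ stages and exact samples. Let each frequency be active independently with probability $M/\Delta$. Given the support, let the non-zero values have a joint density on the corresponding complex space.

If $M<c^*_{d,2}$, then w.h.p. $\hat x$ is the unique sparsest spectrum consistent with the samples. If $M>c^*_{d,2}$, then w.h.p. the samples do not determine $\hat x$, even when its support is given. The threshold is therefore $2d/c^*_{d,2}$ samples per non-zero coefficient.

*Proof:* Let $X$ be the support. The second claim follows from Theorem 10 with $t=2$.

Let $M<c^*_{d,2}$. By (11), the probability that $X\cup\{e\}$ contains a circuit of size at least $\eta_0n$ for some position $e$ is at most $|\Omega|(\Delta/M)e^{-\Omega(n)}$. This is $o(1)$, because $|\Omega|$ and $\Delta$ are polynomial in $n$. Lemma 5(b) excludes the smaller circuits. So w.h.p. the columns of $X$ are independent and $\mathrm{cl}(X)=X$.

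Almost surely, the syndrome avoids each of the finitely many proper subspaces of $\mathrm{span}(X)$ of the form $\mathrm{span}(X)\cap\mathrm{span}(Y)$. Any support $Y$ that explains the samples therefore has $\mathrm{span}(Y)\supseteq\mathrm{span}(X)$. If $|Y|\le|X|$, the two spans are equal. Then $Y\subseteq\mathrm{cl}(X)=X$, and independence determines the values.

Finally, there are $(2+o(1))n$ samples and w.h.p. $(1+o(1))Mn/d$ non-zero coefficients. ■

## VI. Numerical Results

Table I compares the iterative threshold, the optimal threshold (1) and the Shannon limit, in errors per component.

**TABLE I. Threshold values**

| $(d,t)$ | (2,2) | (2,3) | (2,4) | (2,6) | (3,1) | (3,2) | (4,1) | (4,2) |
|---|---|---|---|---|---|---|---|---|
| $c_{d,t}$ | 3.35 | 5.15 | 6.80 | 9.88 | 2.46 | 4.66 | 3.09 | 5.33 |
| $c^*_{d,t}$ | 3.59 | 5.75 | 7.84 | 11.93 | 2.75 | 5.93 | 3.91 | 7.99 |
| $dt$ | 4 | 6 | 8 | 12 | 3 | 6 | 4 | 8 |

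For fixed $d$ and $t\to\infty$, Poisson concentration gives $c_{d,t}\sim t$ and $c^*_{d,t}\sim dt$. Asymptotically, the factor $d$ lost by iterative decoding is thus due entirely to the decoder. For $d=2$, the values of $c^*_{2,t}$ agree numerically with the miscorrection-free thresholds reached by spatial coupling in [8].

For FFAST with $d=2,3,4$ stages, Corollary 11 gives about $1.115$, $1.012$ and $1.002$ samples per non-zero coefficient. Peeling has no non-trivial threshold for $d=2$, and needs $2.444$ and $2.589$ samples per coefficient for $d=3$ and $d=4$ [1].

Gaussian elimination attains the erasure threshold. We do not know whether a polynomial-time decoder attains the threshold of Theorem 8. We have also not treated block errors for $t=1$, or Reed–Solomon errors in dimension $d\ge3$.
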